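# Exponential convergence of Metropolis-adjusted Langevin chains without exponential convergence of the diffusion

Claude

*Autonomous unpublished manuscript*

Roberts and Tweedie showed that the Metropolis-adjusted Langevin algorithm (MALA) can fail to be geometrically ergodic when the Langevin diffusion converges exponentially, and proposed truncating the drift as a remedy. We show that this ordering can be reversed. In every dimension $k\ge2$ we construct a smooth unimodal density for which MALA is geometrically ergodic at every step size, although the diffusion is not exponentially ergodic. For this density, no reversible chain with uniformly tight increments is geometrically ergodic. This excludes truncated MALA and random walk Metropolis, however they are tuned.

The dimension is optimal: we prove that neither reversal occurs for a positive $C^2$ density on the line. In all dimensions, geometric ergodicity of MALA for a positive $C^1$ density forces the tails to lie between exponential and Gaussian bounds, with no growth condition on the gradient. Finally, at any given step size, the unadjusted algorithm can be transient while MALA is geometrically ergodic.

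*Keywords:* geometric ergodicity; Hastings algorithms; Langevin diffusions; Markov chain Monte Carlo; spectral gaps; truncated drift

## 1. The Langevin algorithm and the diffusion behind it

### 1.1. WHAT DOES GEOMETRIC CONVERGENCE OF MALA IMPLY?

MALA is usually regarded as a fragile approximation to a well-behaved diffusion. This view goes back to Roberts and Tweedie (1996a). For tails $\exp(-\gamma|x|^\beta)$ on the line, they found that the diffusion converges exponentially for all $\beta\ge1$, whereas MALA needs $1\le\beta\le2$. They linked its failure for light tails to transience of the unadjusted algorithm. They also recommended, without a detailed analysis, a version with truncated drift as the more robust choice.

Later work supports this view. Atchadé (2006) proved geometric ergodicity of the truncated algorithm under conditions like those of Jarner and Hansen (2000) for the random walk. Bou-Rabee and Hairer (2013) studied MALA when it lacks the spectral gap of the diffusion. Plecháč and Simpson (2020) and Livingstone and Zanella (2022) showed that it is more sensitive than the random walk to roughness and to tuning. The positive results of Oliviero-Durmus and Moulines (2024) and Liu and Tong (2026) use convexity or isoperimetric assumptions under which the diffusion is already exponentially ergodic.

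We consider the converse questions. If MALA is geometrically ergodic, must the diffusion be exponentially ergodic? Is it at least safe to truncate the drift?

Sections 2 and 3 show that both answers are negative in every dimension $k\ge2$, even if MALA is geometrically ergodic at *every* step size. Section 4 shows that both are positive for all positive $C^2$ densities on the line. We are not aware of an earlier example of the first kind, or of an earlier result of the second.

Section 4 also removes the gradient hypotheses from the two negative theorems for MALA in Roberts and Tweedie (1996a), leaving conditions on the size of the tails alone. The closest earlier result on heavy tails is due to Jarner and Tweedie (2003), who showed that a geometrically ergodic chain with uniformly tight increments needs an exponential moment. This covers MALA with a bounded gradient; see also Livingstone *et al.* (2019), and Kamatani (2017) for autoregressive proposals. Our version allows an arbitrary measurable drift.

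### 1.2. THE DIFFUSION AND ITS DISCRETE APPROXIMATIONS

Let $\pi\propto e^{-U}$ be a positive density on $\mathbb R^k$. We also write $\pi$ for its law. The Langevin diffusion solves
$$dL_t=dW_t-\tfrac12\nabla U(L_t)\,dt,$$
and has transition kernels $P_L^t$.

Let $\varphi_h$ be the $N(0,hI_k)$ density. Given a measurable map $c$, the *Gaussian Hastings chain* proposes from $q(x,y)=\varphi_h(y-c(x))$ and accepts with probability
$$\alpha(x,y)=1\wedge\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}.$$
In equilibrium its accepted moves have the symmetric density
$$F(x,y)=\min\{\pi(x)q(x,y),\ \pi(y)q(y,x)\}.$$

MALA is the case $c(x)=x-\frac h2\nabla U(x)$. The unadjusted Langevin algorithm (ULA) accepts all of these proposals. The truncated algorithm (MALTA) shortens the drift $c(x)-x$ to a bounded length, and Gaussian random walk Metropolis has $c(x)=x$.

A kernel $P$ has *uniformly tight increments* if
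$$\lim_{r\to\infty}\ \sup_x P(x,\{y:|y-x|>r\})=0. \tag{1}$$
This holds for MALTA, for any other bounded drift, for random walk Metropolis with any increment law, and for the Barker proposal of Livingstone and Zanella (2022).

### 1.3. CRITERIA FOR GEOMETRIC CONVERGENCE

Write $\|\mu\|=\sup_A|\mu(A)|$. We call $P$ *geometrically ergodic* if $\|P^n(x,\cdot)-\pi\|\le M(x)\zeta^n$, with $\zeta<1$ and $M$ finite $\pi$-almost everywhere. Exponential ergodicity of the diffusion is defined in the same way.

For a $\pi$-reversible kernel, geometric ergodicity implies that $P$ has norm less than one on the mean-zero functions in $L^2(\pi)$. The converse holds for irreducible kernels (Roberts and Rosenthal 1997; Roberts and Tweedie 2001). In particular, geometric ergodicity gives $\lambda>0$ such that
$$\lambda\operatorname{Var}_\pi f\le\tfrac12\iint\pi(dx)P(x,dy)\,(f(x)-f(y))^2. \tag{2}$$
For indicators this reads
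$$\lambda\,\pi(A)\pi(A^c)\le\int_A\pi(dx)P(x,A^c). \tag{3}$$

Now take a Gaussian Hastings chain with $\pi$ and $c$ continuous. Its acceptance probability is continuous, so (3) applied to shrinking balls gives
$$\int F(x,y)\,dy\ge\lambda\pi(x)\qquad\text{for all }x. \tag{4}$$
This is a form of the necessary condition of Roberts and Tweedie (1996b).

Such a chain is irreducible and aperiodic, and compact sets are small. Suppose that $V\ge1$ is continuous and
$$\sup_x\frac{PV(x)}{V(x)}<\infty,\qquad\limsup_{|x|\to\infty}\frac{PV(x)}{V(x)}<1. \tag{5}$$
Then the chain is $V$-uniformly ergodic, and so converges geometrically from every starting point (Meyn and Tweedie 1993, Theorem 16.0.1).

### 1.4. A TERRACED EXAMPLE

Our potential is a steep staircase. A proposal which lands on a terrace finds a small gradient there, and this keeps the reverse move likely enough for acceptance. A few terraces are unusually wide, and each of these contains a trap with a very narrow outlet. The gradient in a trap is large compared with its size, so MALA can leave in one jump.

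Let $k\ge2$, write $x=(u,v)\in\mathbb R\times\mathbb R^{k-1}$, and put $\langle z\rangle=(1+|z|^2)^{1/2}$.

#### 1.4.1. The contours

Define
$$\rho(x)=2\langle x\rangle-\langle v\rangle .$$
Then $\langle x\rangle\le\rho\le2\langle x\rangle$ and $|\nabla\rho|\le3$, and $\nabla\rho$ vanishes only at the origin. For $|x|\ge2$,
$$\nabla\rho(x)\cdot x/|x|\ge 2|x|/\langle x\rangle-1\ge\tfrac12. \tag{6}$$
Concavity of the square root gives the first inequality below. Convexity of $\langle v\rangle$ then gives the second:
$$\langle x+z\rangle\le\langle x\rangle+\frac{x\cdot z}{\langle x\rangle}+\frac{|z|^2}{2\langle x\rangle},\qquad
\rho(x+z)\le\rho(x)+\nabla\rho(x)\cdot z+\frac{|z|^2}{\langle x\rangle}. \tag{7}$$
The term $-\langle v\rangle$ makes the $u$-axis a ridge of $\rho$, so that sideways jumps from the axis go downhill.

#### 1.4.2. The staircase

Let $n_0$ be a large integer, and set
$$u_n=e^{n^5},\qquad G(s)=\{\log(1+s)\}^{3/5},$$
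$$J=\{j\in\mathbb Z:|j-2u_n|\le10n^2\text{ for some }n\ge n_0\}.$$
Choose a smooth function $\theta$ of period one, with $0\le\theta\le3/2$ and $\int_0^1\theta=1$, which vanishes within distance $1/8$ of the integers. Define $H$ on $(0,\infty)$ by $H(1)=0$ and
$$H'(s)=G(s)+s^{1/2}\theta(s)\,\mathbf 1\{\lfloor s\rfloor\notin J\}.$$
This function is smooth and strictly increasing. Uniformly in $t\in[s/2,s]$, as $s\to\infty$,
$$H(s)-H(t)\ge t^{1/2}\{s-t-o(G(s))\}. \tag{8}$$
Indeed, $[t,s]$ contains at least $s-t-2$ intervals $[j,j+1]$, and each one with $j\notin J$ contributes at least $t^{1/2}$. For large $s$, at most one block of $J$ meets $[s/2,s]$. Its index satisfies $n^3\sim G(s)$, and it has at most $20n^2+1$ members.

#### 1.4.3. The traps

Choose a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $[-1,1]$, $\chi=0$ outside $(-3,3)$ and $|\chi'|\le1$. Writing $\tau=u-u_n$, put
$$\delta_n(\tau)=u_n^{-1/4}+\frac{\chi(\tau)}n,\qquad
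D_n(x)=n^5\,\chi\Big(\frac{\tau}{n^2}\Big)\,\chi\Big(\frac{3|v|}{\delta_n(\tau)}\Big).$$
The function $D_n$ is smooth and is supported in
$$\Gamma_n=\{|\tau|\le3n^2,\ |v|\le2/n\}.$$
It describes a very thin groove which widens into a chamber near $\tau=0$. The *terraced density* is $\pi\propto e^{-U}$, where
$$U(x)=H(\rho(x))-\sum_{n\ge n_0}D_n(x). \tag{9}$$

**Lemma 1.1.** *For $n_0$ large enough, the following hold, with $g=(g_u,g_v)=\nabla U(x)$.*

(a) *On $\Gamma_n$ we have $2g_u+|g_v|\ge\max\{n^3,|g|/2\}$ and $|g|=O(n^5u_n^{1/4})$.*

(b) *For large $|x|$ we have $G(\rho(x))/4\le|g|\le5\rho(x)^{1/2}$, and $U(x)/|x|^{3/2}$ lies between two positive constants.*

(c) *The origin is the only critical point of $U$, and $U\ge U(0)=0$.*

**Proof.** For large $n_0$ the sets $\Gamma_n$ are disjoint. On $\Gamma_n$ we have $|\rho-2u_n|\le6n^2+2$, so $\lfloor\rho\rfloor\in J$. Hence
$$H'(\rho)=G(\rho)=(1+o(1))n^3,\qquad\nabla\rho=(2,0)+o(1).$$

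Put $p=|\nabla_vD_n|$, so that $p\le3n^5u_n^{1/4}$. We have $|\delta_n'|\le1/n$, and $|v|\le\delta_n$ wherever $p\ne0$. Differentiation in $u$ therefore gives $|\partial_uD_n|\le n^3+p/n$. It follows that
$$g_u\ge(1-o(1))n^3-p/n,\qquad |g_v|\ge p-o(n^3),$$
$$|g|\le(3+o(1))n^3+(1+1/n)p.$$
These bounds prove (a). They also give $|g|\ge n^3/3$ on $\Gamma_n$, since $2g_u+|g_v|\le3|g|$.

Outside the sets $\Gamma_n$ we have $g=H'(\rho)\nabla\rho$. With (6) and (a), this gives the gradient bounds in (b) and shows that the origin is the only critical point.

By (8) with $t=s/2$ and the definition of $H'$, the function $H(s)$ has exact order $s^{3/2}$. The sum in (9) is $O(\log|x|)$, which completes (b). Thus $U$ attains its minimum, and must do so at the origin. □

We fix such an $n_0\ge5$ from now on.

## 2. Non-exponential convergence of the diffusion and of truncated algorithms

### 2.1. THE MASS OF A TRAP

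Let $z_n=(u_n,0)$, and set
$$B_n=\{|x-z_n|\le4\},\qquad S_n=\{4<|x-z_n|\le n\}.$$
The ball $B_n$ is much heavier than the wide shell around it.

**Lemma 2.1.** *For the terraced density, as $n\to\infty$,*
$$\pi(S_n)/\pi(B_n)\le u_n^{-1/4+o(1)},\qquad \pi(B_n)\ge\exp(-Cu_n^{3/2}).$$

**Proof.** Put $H_n=H(\rho(z_n))=O(u_n^{3/2})$. On $B_n\cup S_n$ we have $|\rho-\rho(z_n)|\le3n$, and $H'\sim n^3$ over this range. So $H(\rho)=H_n+O(n^4)$ there.

On the cylinder $\{|\tau|\le1,\ |v|\le1/(3n)\}\subset B_n$ we have $D_n=n^5$. Thus
$$\int_{B_n}e^{-U}\ge\exp\{-H_n+n^5-O(n^4)\}.$$

A point of $S_n$ with $D_n\ne0$ has $|v|\le1$, hence $|\tau|>3$, and hence $|v|\le u_n^{-1/4}$. Such points have total volume $O(ne^{-n^5/4})$. No other groove meets $S_n$ for large $n$, so
$$\int_{S_n}e^{-U}\le\exp\{-H_n+O(n^4)\}\,(1+e^{3n^5/4}).$$
Both assertions follow. □

### 2.2. THE LANGEVIN DIFFUSION

By Lemma 1.1(b) and Theorem 2.1 of Roberts and Tweedie (1996a), the diffusion is non-explosive and converges to $\pi$.

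**Theorem 2.2.** *For the terraced density, the Langevin diffusion is not exponentially ergodic. Moreover, for all large $t$,*
$$\int\pi(dx)\,\|P_L^t(x,\cdot)-\pi\|\ge\exp(-t^{9/10}). \tag{10}$$

**Proof.** Take a smooth $f_n$ with values in $[0,1]$, equal to one on $B_n$ and zero for $|x-z_n|\ge5$, with $|\nabla f_n|\le2$. For large $n$ we have $\operatorname{Var}_\pi f_n\ge\pi(B_n)/2$. By Lemma 2.1,
$$\frac{\frac12\int|\nabla f_n|^2\,d\pi}{\operatorname{Var}_\pi f_n}\le\frac{4\pi(S_n)}{\pi(B_n)}\le u_n^{-1/5}.$$

The semigroup is self-adjoint on $L^2(\pi)$, and the numerator on the left is its Dirichlet form. Jensen's inequality for the spectral measure of $f_n-\pi(f_n)$ gives
$$\operatorname{Cov}_\pi(f_n(L_0),f_n(L_t))\ge\exp(-tu_n^{-1/5})\operatorname{Var}_\pi f_n. \tag{11}$$
Letting $n\to\infty$ shows that $P_L^1$ has norm one on mean-zero functions. This rules out exponential ergodicity.

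Since $0\le f_n\le1$, the left side of (10) is at least the covariance in (11). It is therefore at least
$$\tfrac12\exp(-Cu_n^{3/2}-tu_n^{-1/5}).$$
Choose the least $n$ with $u_n\ge t^{10/17}$. Then $u_n=t^{10/17+o(1)}$, and both terms in the exponent have size at most $t^{15/17+o(1)}$. As $15/17<9/10$, this proves (10). □

### 2.3. TRUNCATED AND RANDOM WALK ALGORITHMS

**Theorem 2.3.** *For the terraced density, no $\pi$-reversible kernel with uniformly tight increments is geometrically ergodic. In particular, this applies to MALTA at every step size and truncation level, and to every random walk Metropolis algorithm.*

**Proof.** A move out of $B_n$ either ends in $S_n$ or has length greater than $n-4$. By stationarity,
$$\int_{B_n}\pi(dx)P(x,B_n^c)\le\pi(S_n)+\pi(B_n)\sup_xP(x,\{y:|y-x|>n-4\}).$$
The right side is $o(\pi(B_n))$ by Lemma 2.1 and (1). Since $\pi(B_n^c)\to1$, (3) fails for every $\lambda>0$. □

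## 3. Exponential convergence of MALA

### 3.1. PROPOSALS FROM THE TAILS

We continue with the terraced density. Let
$$\mathcal T=\{x=(u,v):\operatorname{dist}(\rho(x),\mathbb Z)\le1/8,\ |v|>1\}.$$
This set lies on the terraces and avoids the grooves, so $|\nabla U|\le3G(\rho)$ on $\mathcal T$.

**Lemma 3.1.** *Fix $h,T>0$, and let $c(x)=x-\frac h2\nabla U(x)$. For all sufficiently large $|x|$ and all $y$ with $|y-c(x)|\le T$:*

(a) *$U(x)-U(y)\ge\rho(x)^{1/2}$;*

(b) *if $y\in\mathcal T$, then $\alpha(x,y)=1$.*

**Proof.** Write $s=\rho(x)$ and $g=\nabla U(x)$. All estimates are as $|x|\to\infty$, uniformly in $y$. By Lemma 1.1(b), $|g|\to\infty$ and $|y-x|=O(|g|)=O(s^{1/2})$. The quadratic terms in (7), with $z=y-x$, are therefore $O(1)$.

We first show that
$$s-\rho(y)\ge(1-o(1))\,h\max\Big\{\frac{|g|}4,\ \frac{|g|^2}{3s^{1/2}}\Big\}. \tag{12}$$

Suppose that $x$ lies in no $\Gamma_n$. Then $g=H'(s)\nabla\rho(x)$, and (7) gives
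$$s-\rho(y)\ge\tfrac h2|g|\,|\nabla\rho(x)|-O(1).$$
We have $|\nabla\rho(x)|\ge1/2$, and also
$$|\nabla\rho(x)|=|g|/H'(s)\ge(2/3-o(1))\,|g|/s^{1/2}.$$
This proves (12) in this case.

Suppose instead that $x\in\Gamma_n$, and write $y=(u',v')$. Here $x/\langle x\rangle=(1,0)+o(1)$ and $|v|\le1$. Using the first part of (7), we get
$$2\langle x\rangle-2\langle y\rangle\ge hg_u-o(|g|),\qquad
\langle v'\rangle-\langle v\rangle\ge\tfrac h2|g_v|-O(1).$$
Adding these and applying Lemma 1.1(a) gives $s-\rho(y)\ge(h/4-o(1))|g|$. The same lemma gives $|g|=o(s^{1/2})$, so the first term in the maximum is the larger. Thus (12) holds here too.

Now put $\Delta=U(x)-U(y)$. By (9),
$$\Delta\ge H(s)-H(\rho(y))-O(\log s).$$
We have $\rho(y)=s-O(s^{1/2})$. By (12) and Lemma 1.1(b), $s-\rho(y)$ is at least a constant multiple of $G(s)$. Hence (8) gives $\Delta\ge(1-o(1))s^{1/2}(s-\rho(y))$, and so
$$\Delta\ge(1-o(1))\,h\max\{s^{1/2}|g|/4,\ |g|^2/3\}. \tag{13}$$
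Since $|g|\to\infty$, this proves (a). In particular, $G(s)^2=o(\Delta)$.

If $y\in\mathcal T$, then $|\nabla U(y)|\le3G(s)$, and so
$$|x-c(y)|\le\tfrac h2|g|+T+\tfrac{3h}2G(s).$$
By (13),
$$\frac{|x-c(y)|^2}{2h}\le\frac h4|g|^2+O(G(s)^2)\le\Big(\frac34+o(1)\Big)\Delta .$$
The logarithm of the Hastings ratio is at least $\Delta-|x-c(y)|^2/(2h)$, which is therefore positive. This proves (b). □

### 3.2. GEOMETRIC ERGODICITY AT EVERY STEP SIZE

We use the drift function $\pi^{-1/2}$, as Roberts and Tweedie (1996b) and Jarner and Hansen (2000) did for the random walk.

**Theorem 3.2.** *For the terraced density and every $h>0$, MALA is $V$-uniformly ergodic with $V=e^{U/2}$.*

**Proof.** We first show that proposals land in $\mathcal T$ with probability bounded below. For large $|x|$, the point $c(x)$ is also far from the origin. Move its $v$-component outwards by distance $2$, so that $|v|\ge2$. Then move radially outwards until $\rho$ is an integer. By (6), this takes a further distance of at most $2$.

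The ball of radius $1/24$ about the resulting point lies in $\mathcal T$, and within distance $5$ of $c(x)$. Hence there is $\eta=\eta(h,k)>0$ such that, for all large $|x|$,
$$\int_{\mathcal T\cap\{|y-c(x)|\le5\}}q(x,y)\,dy\ge\eta. \tag{14}$$

Next,
$$\frac{PV(x)}{V(x)}-1=\int q(x,y)\alpha(x,y)\Big(\frac{V(y)}{V(x)}-1\Big)dy. \tag{15}$$
The inequality $1\wedge a\le a^{1/2}$ gives
$$q(x,y)\alpha(x,y)\frac{V(y)}{V(x)}\le\{q(x,y)q(y,x)\}^{1/2}\le\{\varphi_h(0)\,\varphi_h(y-c(x))\}^{1/2}.$$
The last expression is a translate of a fixed integrable function of $y$. So $PV/V$ is bounded. We can also choose $T\ge5$ so that the region $|y-c(x)|>T$ contributes at most $\eta/2$ to (15), for every $x$.

For large $|x|$, Lemma 3.1(a) shows that the integrand in (15) is non-positive on $|y-c(x)|\le T$. On the region in (14), the lemma gives $\alpha=1$ and $V(y)/V(x)\le\exp(-\rho(x)^{1/2}/2)$. Therefore
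$$\limsup_{|x|\to\infty}PV(x)/V(x)\le1-\eta/2,$$
and (5) holds. □

## 4. Necessary conditions for exponential convergence of MALA

We now return to general targets and ask how far such examples can go. In this section, $C$ denotes a finite constant which may depend on $\pi$ and on the chain, and may change from line to line.

### 4.1. THE TAILS IN ANY DIMENSION

Theorem 4.3 of Roberts and Tweedie (1996a) rules out geometric ergodicity when $\nabla U\to0$. The terraced example might suggest that large oscillating gradients could rescue a heavy-tailed target. In fact no drift can do so. However long an accepted jump is, in equilibrium it changes the unordered pair $\{x,c(x)\}$ only by noise terms.

**Theorem 4.1.** *Let $\pi$ be a positive density on $\mathbb R^k$. Suppose that a Gaussian Hastings chain, with any $h>0$ and any measurable $c$, is geometrically ergodic. Then $\int e^{s|x|}\pi(x)\,dx<\infty$ for some $s>0$.*

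**Proof.** Put $\psi(x)=\max\{|x|,|c(x)|\}$. Then
$$|\psi(x)-\psi(y)|\le\max\{|y-c(x)|,\ |x-c(y)|\}.$$
We apply to $\psi$ the usual argument which derives exponential moments from a spectral gap (see Aida and Stroock 1994).

Let $f=\exp\{s(\psi\wedge M)\}$ and $\xi\sim N(0,hI_k)$. By (2) and the symmetry of $F$,
$$\lambda\operatorname{Var}_\pi f\le\iint_{|y-c(x)|\ge|x-c(y)|}F(x,y)(f(x)-f(y))^2\,dx\,dy.$$
On this region, $|f(x)-f(y)|\le f(x)(e^{s|y-c(x)|}-1)$. Since $F(x,y)\le\pi(x)q(x,y)$, we obtain
$$\lambda\operatorname{Var}_\pi f\le\pi(f^2)\,\mathrm E(e^{s|\xi|}-1)^2.$$

Choose $s>0$ so that the expectation is at most $\lambda/4$. Then $\pi(f)\ge\frac{\sqrt3}2\pi(f^2)^{1/2}$. Choose $r$ with $\pi(\psi>r)\le1/4$. The Cauchy–Schwarz inequality gives $\pi(f)\le e^{sr}+\frac12\pi(f^2)^{1/2}$. Together these bound $\pi(f^2)$ independently of $M$. Now let $M\to\infty$. □

For the remaining necessary conditions, let $U$ be $C^1$ and let MALA be geometrically ergodic. Rescaling $x$ by $h^{1/2}$, we may take $h=1$ in the proofs. Fix $T\ge1$ with $\mathrm P(|\xi|>T)\le\lambda/4$, where $\xi\sim N(0,I_k)$.

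**Lemma 4.2.** *Under these assumptions, for every $x$,*
$$\pi(x)\le C\int_{|y-c(x)|\le T}\pi(y)\,e^{-|x-c(y)|^2/2}\,dy. \tag{16}$$
*There is also a constant $b>0$ such that every set*
$$E(x)=\{y:|y-c(x)|\le T,\ \ U(y)+\tfrac12|x-c(y)|^2\le U(x)+b\}$$
*has Lebesgue measure at least $\lambda/2$.*

**Proof.** By (4), the integral of $F(x,y)/\pi(x)$ over the ball $|y-c(x)|\le T$ is at least $3\lambda/4$. The bound $F\le\pi(y)q(y,x)$ gives (16).

In this ball, the integrand is at most $e^{-b}$ outside $E(x)$, and at most one on $E(x)$. Choose $b$ so that $e^{-b}$ times the volume of the ball is at most $\lambda/4$. □

The next result replaces the hypothesis $\liminf|\nabla U(x)|/|x|>4/h$ in Theorem 4.2 of Roberts and Tweedie (1996a) by a condition on $\pi$ itself.

**Theorem 4.3.** *Let $\pi$ be a positive $C^1$ density on $\mathbb R^k$. If MALA with step size $h$ is geometrically ergodic, then*
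$$\sup_{|x|\ge r}\pi(x)\ge C^{-1}\exp(-2r^2/h-Cr),\qquad r>0.$$

**Proof.** Take $h=1$. Choose $A\ge T$ with $6A^2>b$, and put $w(x)=2(|x|+A)^2$. Let $x$ maximize $\pi e^w$ on the closed ball of radius $r$. Then
$$\pi(x)\ge\pi(0)\exp(-2r^2-4Ar).$$
If $|x|=r$ we are done. Also $x\ne0$, since $U$ is differentiable and $w$ has a conical minimum at the origin.

In the remaining case $\nabla U(x)=\nabla w(x)$, so $c(x)=-(|x|+2A)x/|x|$. Take $y\in E(x)$. Then $|y|\ge|x|+A$, so $w(y)-w(x)\ge6A^2>b$, while $\pi(y)\ge e^{-b}\pi(x)$. Maximality of $x$ forces $|y|>r$, and this point $y$ gives the bound. □

The constant $2/h$ cannot be reduced, since MALA is geometrically ergodic for $\pi\propto e^{-\gamma x^2}$ whenever $\gamma<2/h$. Likewise, targets with exactly exponential tails show that Theorem 4.1 cannot give a faster order of decay (Roberts and Tweedie 1996a, Section 4.3.1).

### 4.2. THE ONE-DIMENSIONAL CASE

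On the line, continuity forces the proposal centres to pass through every intermediate position. This is enough to exclude traps of any width.

**Theorem 4.4.** *Let $\pi$ be a positive $C^1$ density on $\mathbb R$. If MALA is geometrically ergodic for some step size, then there is $\kappa>0$ such that*
$$\pi(y)\le Ce^{-\kappa|y-x|}\pi(x)\qquad\text{whenever }0\le x\le y\text{ or }y\le x\le0. \tag{17}$$

**Proof.** A change of origin or scale affects only the constants in (17). So we take $h=1$ and let the median be zero. Then $U'(t)=2(t-c(t))$. By reflection it is enough to treat the right tail. Write $\bar\pi(r)=\pi(r,\infty)$.

*Step 1: the tail probabilities decay exponentially.* We show that
$$\bar\pi(r)\le C\pi[r,r+2T],\qquad r\ge0. \tag{18}$$
Put $a=r+T$. By (3), the flow out of $(r,\infty)$ is at least $\lambda\bar\pi(r)/2$. Points with $c(x)>a$ contribute at most $\lambda\bar\pi(r)/4$. Hence
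$$\pi\{x>r:c(x)\le a\}\ge\lambda\bar\pi(r)/4.$$
The part of this set in $(r,a]$ has mass at most $\pi[r,r+2T]$. Split the rest into two sets. Let $X_1$ contain those $x$ for which $c$ takes the value $a$ somewhere on $[a,x]$, and let $X_2$ contain the others.

For $x\in X_1$, let $w$ be the largest point of $[a,x]$ with $c(w)=a$. On $[w,x]$ we have $c\le a\le w$, so $U'(t)\ge2(t-w)$. Thus $\pi(x)\le e^{-(x-w)^2}\pi(w)$. Applying (16) at $w$ gives
$$\pi(x)\le C\int_r^{r+2T}\pi(y)\,e^{-(x-w)^2-(w-c(y))^2/2}\,dy\le C\int_r^{r+2T}\pi(y)\,e^{-(x-c(y))^2/4}\,dy.$$
Integration over $x$ yields $\pi(X_1)\le C\pi[r,r+2T]$.

For $x\in X_2$, continuity gives $c<a$ throughout $[a,x]$, so $U'(t)\ge2(t-a)$ there. If $a+j\le x<a+j+1$ with $j$ an integer, then $\pi(x)\le e^{-j^2}\pi(x-j)$. Summing over $j$ gives $\pi(X_2)\le C\pi[a,a+1]$. This proves (18).

By (18), $\bar\pi(r+2T)\le(1-1/C)\bar\pi(r)$. Iterating, we find $\kappa>0$ with
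$$\bar\pi(r+t)\le Ce^{-\kappa t}\bar\pi(r),\qquad r,t\ge0. \tag{19}$$

*Step 2: barriers have bounded width.* First, $\pi(x)\to0$ as $x\to\infty$. Otherwise, since $\liminf\pi=0$, there would be local maxima $x_j\to\infty$ with $\pi(x_j)$ bounded below. But $c(x_j)=x_j$, so (16) gives $\pi(x_j)\le C\bar\pi(x_j-T)\to0$.

Fix $r\ge0$, and let $z$ maximize $\pi$ on $[r,\infty)$. If $z>r$, then $c(z)=z$. If moreover $z\ge r+T$, then (16), (19) and (18) give
$$\pi(z)\le C\bar\pi(z-T)\le Ce^{-\kappa(z-r)}\pi[r,r+2T]\le Ce^{-\kappa(z-r)}\pi(z).$$
So in every case $z-r\le\ell$, for a constant $\ell\ge1$ which does not depend on $r$.

*Step 3: barriers have bounded height.* We show that $U(r)-U(z)$ is bounded independently of $r$. We may assume $z>r$. For this step only, translate $x$ and add a constant to $U$ so that $z=0$ and $U(0)=0$. Thus
$$-\ell\le r<0,\qquad c(0)=0,\qquad U\ge0\text{ on }[r,\infty).$$
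Let $N\ge\ell$ be large, depending only on $\ell,b,T,\lambda$. Suppose, for a contradiction, that $U(r)>4\ell N$.

At any point of $[r,0]$ where $c\le N$, we have $-U'\le2(N+\ell)\le4N$. Hence $c$ must reach $N$ on $[r,0]$. Let $x_0$ be the largest point at which it does. On $[x_0,0]$ we have $c\le N$, and therefore $U\le4\ell N$.

For each $p\in[3N/4,N]$, choose $x\in[x_0,0]$ with $c(x)=p$, and then choose $y_p\in E(x)$. We have $|y_p-p|\le T$, so $y_p>0$ and $U(y_p)\ge0$. The definition of $E(x)$ now gives
$$U(y_p)\le5\ell N,\qquad c(y_p)\le(10\ell N)^{1/2}<N/4.$$

The interval $[y_p-11\ell,y_p]$ lies to the right of $N/2$. If $c<N/4$ throughout it, then $U'\ge N/2$ there, which would make $U(y_p-11\ell)$ negative. So this interval has a largest point $w_p$ with $c(w_p)=N/4$. As $U$ increases on $[w_p,y_p]$, we have $U(w_p)\le5\ell N$.

All the sets $E(w_p)$ lie in the single interval $[N/4-T,N/4+T]$, on which $U\ge0$. For $y\in E(w_p)$,
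$$|c(y)-p|\le\{2(5\ell N+b)\}^{1/2}+11\ell+T\le4(\ell N)^{1/2}.$$
Values of $p$ spaced $9(\ell N)^{1/2}$ apart therefore give disjoint sets $E(w_p)$. There are at least $(N/\ell)^{1/2}/36$ such values. By Lemma 4.2,
$$\frac\lambda2\cdot\frac{(N/\ell)^{1/2}}{36}\le2T,$$
which is false for large $N$. In the original coordinates, we have shown that
$$\pi(y)\le C\pi(x),\qquad0\le x\le y. \tag{20}$$

*Step 4: conclusion.* For $y\le x+1$, (17) follows from (20). For $y>x+1$, we use (20), (19), (18) and then (20) again:
$$\pi(y)\le C\bar\pi(y-1)\le Ce^{-\kappa(y-x)}\pi[x,x+2T]\le Ce^{-\kappa(y-x)}\pi(x).\qquad\square$$

**Lemma 4.5.** *Let $\pi$ be a positive continuous density on $\mathbb R$ satisfying (17). Then every Gaussian Hastings chain with bounded drift is geometrically ergodic, at every step size.*

**Proof.** For $x\ge0$ put $\hat\pi(x)=\sup_{y\ge x}\pi(y)e^{\kappa(y-x)}$, and make the reflected definition for $x\le0$. Multiply the two halves by constants so that they agree at zero and form a probability density.

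By (17), $\hat\pi/\pi$ is bounded above and away from zero. Also $\hat\pi$ is continuous, and $\hat\pi(x)e^{\kappa|x|}$ is non-increasing in $|x|$ on each half-line. For such a density, Gaussian random walk Metropolis is geometrically ergodic (Mengersen and Tweedie 1996, Theorem 3.2). Taking the variance to be $h/2$, we see that
$$\hat F(x,y)=\min\{\hat\pi(x),\hat\pi(y)\}\,\varphi_{h/2}(x-y)$$
satisfies (2) and (4) for $\hat\pi$, with some $\hat\lambda>0$.

Boundedness of the drift gives $q(x,y)\ge C^{-1}\varphi_{h/2}(x-y)$, and so $F\ge C^{-1}\hat F$. Variances under $\pi$ and $\hat\pi$ are comparable, so the given chain satisfies (2).

It remains to keep the spectrum away from $-1$. The kernel $\hat F$ is a product of two positive semidefinite kernels, and is therefore positive semidefinite. Hence
$$\pi(f^2+fPf)\ge\frac1{2C}\iint\hat F(x,y)(f(x)+f(y))^2\,dx\,dy\ge\frac{\hat\lambda}C\,\hat\pi(f^2).$$
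Thus $P$ has norm less than one on mean-zero functions. □

**Theorem 4.6.** *Let $\pi$ be a positive $C^1$ density on $\mathbb R$, and suppose that MALA is geometrically ergodic for some step size.*

(a) *MALTA and Gaussian random walk Metropolis are geometrically ergodic for all values of their tuning parameters.*

(b) *If $\pi$ is $C^2$, then the Langevin diffusion is exponentially ergodic.*

**Proof.** Part (a) follows from Theorem 4.4 and Lemma 4.5.

For (b), take $h=1$. If $x\ge0$ and $c(x)\ge x+T$, then (16) and (17) give $\pi(x)\le Ce^{-\kappa(c(x)-x)}\pi(x)$. So $c(x)-x\le C$ for all $x\ge0$. With the reflected bound, this gives $-xU'(x)\le C|x|$. The non-explosion condition of Roberts and Tweedie (1996a, Theorem 2.1) therefore holds.

By their Theorem 2.2(a), it now suffices to find a $C^2$ function $V\ge1$ with $V''-U'V'\le-V/C$ outside a compact set. For $x\ge0$, define $V(0)=1$ and
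$$V'(x)=\frac1{\pi(x)}\int_x^\infty e^{\kappa y/2}\pi(y)\,dy.$$
By (17), $V(x)\le Ce^{\kappa x/2}$. Direct differentiation gives $V''-U'V'=-e^{\kappa x/2}$. Make the reflected definition for $x\le0$, and smooth the result near zero. □

## 5. The unadjusted Langevin algorithm

For the tails $\exp(-\gamma|x|^\beta)$ classified by Roberts and Tweedie (1996a), transience of ULA goes with failure of geometric ergodicity for MALA. This does not extend to general targets, even on the line and with bounded derivatives.

Liu *et al.* (2026, Proposition 2.5) give a geometrically ergodic Hastings chain whose proposal chain is not geometrically ergodic, because it contains rare long jumps. Here the proposal is ULA itself. The mechanism is a ratchet, an idea familiar from Brownian motors (Reimann 2002).

**Theorem 5.1.** *For each $h>0$ there is a density $\pi\propto e^{-U}$ on $\mathbb R$, with $U$ smooth and each of $U',U'',\dots$ bounded, such that ULA with step size $h$ is transient, while MALA is geometrically ergodic at every step size.*

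**Proof.** By scaling, take $h=1$. Let $\ell$ be large, and put
$$K=\{x:\operatorname{dist}(x,\ell\mathbb Z)\le(\ell-1)/2\}.$$
Choose a smooth function $d$ of period $\ell$ and mean $-1$, with $|d|\le3\ell^2$, such that
$$x+d(x)=(j+1)\ell\qquad\text{when }|x-j\ell|\le(\ell-1)/2.$$
This is possible because the mean condition asks only that $d$ have integral $-\ell^2$ over each unit interval of $K^c$.

Let $U$ be smooth and even, with $U'=-2d$ on $[1,\infty)$. Then $U(x)-2|x|$ is bounded, so (17) holds. Since $U'$ is bounded, Lemma 4.5 shows that MALA is geometrically ergodic at every step size.

Consider the chain $X_{n+1}=X_n+d(X_n)+\xi_{n+1}$ on the whole line, with independent standard normal $\xi_n$. Put $I_n=\mathbf 1\{X_n\notin K\}$ and $\varepsilon=\mathrm P(|\xi_1|>(\ell-1)/2)$.

From a point of $K$, the chance of landing in $K^c$ is at most $\varepsilon$. From any point it is at most $1/2$, provided $\ell$ is large. Thus
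$$\mathrm E(I_{n+1}\mid X_0,\dots,X_n)\le\varepsilon+I_n/2.$$
The strong law for bounded martingale differences gives $\limsup n^{-1}\sum_{j<n}I_j\le2\varepsilon$ almost surely. Since $d\ge\ell/2$ on $K$,
$$\liminf X_n/n\ge(1-2\varepsilon)\ell/2-6\ell^2\varepsilon,$$
and this is positive for large $\ell$.

So $X_n\to\infty$ almost surely from every starting point. By periodicity, there is a set of starting points of positive Lebesgue measure from which the chain stays in $[1,\infty)$ forever with positive probability. On that event it coincides with ULA.

ULA has a positive transition density, so it tends to infinity with positive probability from every starting point. Being Lebesgue-irreducible, it is transient. □

## 6. Concluding remarks

For positive $C^2$ targets on the line, the ordering suggested by Roberts and Tweedie (1996a) is a theorem. Whenever MALA is geometrically ergodic, the diffusion is exponentially ergodic, and truncating the drift preserves geometric ergodicity. From dimension two onwards both statements fail, even for a smooth unimodal target. The long jumps which truncation removes can be the reason that MALA converges geometrically.

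Theorem 3.2 is consistent with the diffusion limit, because its rate is not uniform on the diffusion time scale. For smooth compactly supported $f$, the right side of (2) for MALA is at most $h\int|\nabla f|^2d\pi+o(h)$ as $h\to0$. The functions $f_n$ of Theorem 2.2 then show that the spectral gap of MALA for the terraced density is $o(h)$, although it is positive for every $h$.

The terraced potential has an unbounded Hessian, and we make no claim that the reversals of Sections 2 and 3 occur when the gradient is Lipschitz. We have not tried to optimize the exponent in (10).
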